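# Approximation limits of chance-constrained probability measure optimization with one Gaussian linear constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a chance constraint, a probabilistic decision can be cheaper than every deterministic one, and two support points suffice for optimality. Can this gain be computed when the deterministic problem is easy? We answer this question for a nonnegative affine cost on a polytope and one linear constraint with Gaussian coefficients, at any fixed violation level $\alpha\in(0,1/2)$. The deterministic problem is then a second-order cone program, yet deciding whether randomization helps at all is NP-hard. Up to arbitrarily small additive tolerances, a polynomial-time algorithm with violation probability $\kappa\alpha$, $1\le\kappa\le2$, comes within the factor $(1-\kappa\alpha)/(1-2\alpha)$ of the optimal cost and secures the fraction $\kappa-1$ of the gain. For $\kappa<2$, neither constant can be improved unless P = NP. Under the Exponential Time Hypothesis, the same limits hold on boxes. Finally, for convex sets given by a separation oracle, matching the optimal cost with $1<\kappa<2$ takes exponentially many calls in the noise dimension. We determine the exact base of this exponential for small tolerances, without any complexity assumption.

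## 1. Introduction

A decision that is applied repeatedly under a chance constraint need not be the same in every trial. Shen, Wang, Wu, Ito, and Imura (2023) formalize this observation as *chance-constrained probability measure optimization* (CCPMO). They prove that an optimal measure exists and, under a Slater-type condition, can be supported on two points. Ono, El Chamie, Pavone, and Açıkmeşe (2016) obtain a related reduction in stochastic control and identify the gain from randomization with a duality gap. Two-point policies have also been used in safe reinforcement learning (Shen, Jiang, Wachi, Hashimoto, & Gros, 2024).

Two improvements of this theory suggest themselves. The reduced problem has only about twice as many variables as the deterministic one, so it might be tractable whenever the latter is. Also, Corollary 2 of Shen et al. (2023) gives sufficient conditions for randomization to be useless, and one would like an efficient exact test. Constrained Markov decision processes give grounds for optimism: there the randomized problem is a linear program, while the deterministic problem is NP-hard (Feinberg, 2000).

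Earlier complexity results for chance constraints concern deterministic decisions. One linear constraint with Gaussian coefficients defines a second-order cone constraint when $\alpha\le1/2$ (Kataoka, 1963). For $\alpha>1/2$ the problem is NP-hard (Jiang & Xie, 2022, Proposition 12 of the arXiv version). This is the closest result to ours. It does not address randomization, small violation levels, or approximation thresholds.

The underlying difficulty is the maximization of a Euclidean norm. On polytopes, this admits no constant-factor approximation unless P = NP (Brieden, 2002). In the oracle model it is governed by spherical caps (Brieden et al., 2001). We borrow these ideas. Our new step embeds norm maximization in an instance whose deterministic optimum is known in advance, with arbitrarily small loss in the constants.

The contributions, all for one Gaussian linear constraint with $\alpha<1/2$, are: (a) a polynomial-time two-point algorithm with explicit trade-offs between cost and risk (Section 3); (b) matching NP-hardness results, which rule out both improvements above unless P = NP, and an extension to boxes under the Exponential Time Hypothesis (Section 4); (c) the exact exponential rate of the oracle complexity for every risk factor between 1 and 2 (Section 5).

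## 2. Problem Formulation

Let $\mathcal X\subset\mathbb R^n$ be compact and convex, and let the cost $J$ be affine. The constraint $h(x,\xi)\le0$ is given by
$$h(x,\xi)=m(x)+\xi^\top q(x),\qquad \xi\sim\mathcal N(0,I_s),$$
where $m$ and $q$ are affine. Any linear inequality with jointly Gaussian coefficients has this form. Put $\sigma(x):=\|q(x)\|$, and write $\Phi$ and $\phi$ for the standard normal distribution function and density. Throughout, $\alpha\in(0,1/2)$ is a fixed rational number, and the following assumption holds.

**Assumption 1.** Positive numbers $\bar J$ and $\sigma_0$ are given such that $0\le J\le\bar J$ and $\sigma\ge\sigma_0$ on $\mathcal X$. Some $x\in\mathcal X$ satisfies $\Pr\{h(x,\xi)>0\}\le\alpha$.

The violation probability, or *risk*, is then the continuous function
$$V(x)=\Phi\big(m(x)/\sigma(x)\big).$$
In statements about running time, $\mathcal X$ is a polytope given by inequalities and all data are rational.

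### 2.1 Deterministic decision-making

The deterministic problem is
$$J^*_\alpha:=\min\{J(x):x\in\mathcal X,\ V(x)\le\alpha\}.\tag{$Q_\alpha$}$$
With $z_\alpha:=\Phi^{-1}(1-\alpha)>0$, its constraint is the convex inequality $m(x)+z_\alpha\sigma(x)\le0$. Additional variance never helps a deterministic decision. It can help a probabilistic one.

**Example 1.** Let $x=(t,y)\in[0,1]^2$, $J=1-t$, $\alpha=0.05$, and
$$h=-3+100t+\xi_1+1000y\,\xi_2.$$
Then $J^*_\alpha\approx0.986$. The decision $(1,0)$ is free and has risk almost 1. Mixing it with the safe decision $(0,0)$ gives cost about $0.951$ at risk $\alpha$. The decision $(1,1)$ is also free, but its large variance lowers its risk to about $0.539$. It can be used almost twice as often, and the cost falls to about $0.909$.

**Remark 1.** This is the familiar advantage of bold play in an unfavorable game (Dubins & Savage, 1965). It brings variance maximization into CCPMO however small $\alpha$ is.

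### 2.2 Probabilistic decision-making and its approximation

For a probability measure $\mu$ on $\mathcal X$, write $J(\mu):=\int J\,d\mu$ and $V(\mu):=\int V\,d\mu$. The CCPMO problem is
$$\mathcal J^*_\alpha:=\min\{J(\mu):V(\mu)\le\alpha\}.\tag{$P_\alpha$}$$
The minimum is attained (Shen et al., 2023, Theorem 1). We call $\Delta_\alpha:=J^*_\alpha-\mathcal J^*_\alpha\ge0$ the *gain*.

**Definition 1.** Let $\kappa\ge1$ be rational, and let $T$ be a target cost depending on the instance. A *$(\kappa,T,\varepsilon)$-solution* is a finitely supported probability measure $\mu$ on $\mathcal X$ with
$$V(\mu)\le\kappa\alpha+\varepsilon,\qquad J(\mu)\le T+\varepsilon\bar J.$$
The pair $(\kappa,T)$ is *attainable* if, for every fixed $\varepsilon>0$, some polynomial-time algorithm outputs such a solution, with rational points and weights, on every instance.

## 3. Polynomial-time approximation of Problem $P_\alpha$

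In this section we construct two-point decisions from convex programs. For $\gamma>1$, call a finite set $U$ of unit vectors a *$\gamma$-cover* if $\max_{u\in U}u^\top v\ge\|v\|/\gamma$ for all $v\in\mathbb R^s$. The polynomial-time algorithm uses $U=\emptyset$, and covers are needed only in Section 5. We rescale the cost so that $\bar J=1$.

**Algorithm 1.** The inputs are $\kappa$, $\varepsilon$, a mesh $\delta$ with $1/\delta\in\mathbb N$, and a set $U$ that is empty or a $\gamma$-cover.

1. For $z\in\delta\mathbb Z\cap[-1/\delta,1/\delta]$, form the convex functions
$$g=m-z\sigma\quad(z\le0),\qquad g=m-\gamma z\,u^\top q\quad(z>0,\ u\in U).$$
2. For each $g$ and each $c\in\{0,\delta,\dots,1\}$, minimize $\max\{J-c,\ g/\sigma_0\}$ over $\mathcal X$ to accuracy $\delta$.
3. Let $\mathcal C$ consist of these minimizers and a point $x_0$ minimizing $J$ to accuracy $\delta$. Compute rational estimates $V\le\hat V\le V+\delta$ on $\mathcal C$.
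4. Among probability measures on $\mathcal C$, minimize $J(\mu)$ subject to $\hat V(\mu)\le\kappa\alpha+\varepsilon$. Return a basic optimal solution.

Apart from nonnegativity, the last linear program has two constraints. Its output therefore has at most two support points.

**Lemma 1.** *Let $x\in\mathcal X$.*

*(a) If $V(x)\le1/2$, some $x'\in\mathcal C$ has $J(x')\le J(x)+2\delta$ and $V(x')\le V(x)+\delta$.*

*(b) If $V(x)>1/2$ and $U$ is a $\gamma$-cover, some $x'\in\mathcal C$ has $J(x')\le J(x)+2\delta$ and $V(x')\le\Phi(\gamma m(x)/\sigma(x))+\gamma\delta$.*

**Proof.** We use that $\Phi$ is $\frac12$-Lipschitz and that $\Phi(-1/\delta)\le\delta/2$. If $m(x)/\sigma(x)>1/\delta$, take $x'=x_0$.

Otherwise, round $J(x)$ and $m(x)/\sigma(x)$ up to grid values $c$ and $z$. In case (a), take $g=m-z\sigma$. In case (b), take $g=m-\gamma z\,u^\top q$, where $u^\top q(x)\ge\sigma(x)/\gamma$. In both cases $g(x)\le0$. The point $x'$ computed in Step 2 thus satisfies $J(x')\le c+\delta$ and $g(x')\le\delta\sigma(x')$. Hence $V(x')\le\Phi(z+\delta)$ in case (a), and $V(x')\le\Phi(\gamma z+\delta)$ in case (b). Either $z\le m(x)/\sigma(x)+\delta$ or $z=-1/\delta$, and the bounds follow. ∎

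**Theorem 1.** *Let $\kappa\in[1,2]$, and put*
$$\rho_\kappa:=\frac{1-\kappa\alpha}{1-2\alpha},\qquad T:=\min\big\{\rho_\kappa\mathcal J^*_\alpha,\ J^*_\alpha-(\kappa-1)\Delta_\alpha\big\}.$$
*Algorithm 1 with $U=\emptyset$ and $\delta=1/\lceil2/\varepsilon\rceil$ returns a $(\kappa,T,\varepsilon)$-solution in time polynomial in the input size and $1/\varepsilon$.*

**Proof.** There are $O(\delta^{-3})$ convex programs. The ellipsoid method solves each in polynomial time and returns a rational point of $\mathcal X$ (Grötschel, Lovász, & Schrijver, 1988).

Split an optimal measure as $(1-p)\mu_1+p\mu_2$, where $\mu_1$ is carried by $\{V\le1/2\}$ and $\mu_2$ by $\{V>1/2\}$. With $a:=V(\mu_1)$, feasibility gives $(1-p)a+p/2\le\alpha$. Therefore
$$p<1,\qquad a\le\alpha,\qquad(1-p)(1-a)\ge1-2\alpha.$$
Let $x_{\min}$ minimize $J$ on $\mathcal X$, and count its risk as 1 in what follows. Define
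$$\nu_\kappa:=(1-p')\mu_1+p'\delta_{x_{\min}},\qquad1-p':=\min\{1,\rho_\kappa(1-p)\}.$$
Since $\rho_\kappa\ge1$, we have $p'\le p$. As $J\ge0$, this gives $J(\nu_\kappa)\le\rho_\kappa\mathcal J^*_\alpha$. If $p'=0$, the risk of $\nu_\kappa$ is $a\le\kappa\alpha$. Otherwise it is
$$1-\rho_\kappa(1-p)(1-a)\le\kappa\alpha.$$

For the second target, let $x^*$ solve $Q_\alpha$. The measure $(2-\kappa)\delta_{x^*}+(\kappa-1)\nu_2$ has risk at most $\kappa\alpha$ and cost at most $J^*_\alpha-(\kappa-1)\Delta_\alpha$.

In either measure, replace $x_{\min}$ by $x_0$, and replace every other point by the first member of $\mathcal C$ that satisfies Lemma 1(a). The result is feasible in Step 4, and its cost has grown by at most $2\delta\le\varepsilon$. ∎

This algorithm never looks for a high-variance decision. It only mixes solutions of cone programs with a decision that ignores the constraint. We next show that its guarantees are nevertheless optimal.

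## 4. Hardness of Problem $P_\alpha$

**Theorem 2.** *Fix $\eta>0$. Consider instances in which $\mathcal X$ is a product of simplices of dimension bounded in terms of $\eta$, $\bar J=3$, and $1-\alpha-\eta\le J^*_\alpha\le1-\alpha$. It is NP-hard to distinguish the following cases:*

*(a) $\mathcal J^*_\alpha=J^*_\alpha$, and every probability measure $\mu$ on $\mathcal X$ satisfies $J(\mu)\ge1-V(\mu)-\eta$;*

*(b) $\mathcal J^*_\alpha\le1-2\alpha+\eta$.*

Appendix A contains the main construction, and Appendix B completes the proof. The idea is as follows. Three scalar variables produce decisions whose risk–cost pairs are close to $(0,1)$, $(\alpha,1-\alpha)$ and $(1,0)$. The middle pair lies slightly below the line through the other two, so mixing brings nothing. The remaining variables can only add variance, which is useless in $Q_\alpha$. If they can add enough, the third pair moves to about $(1/2,0)$, and a mixture costs about $1-2\alpha$.

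**Corollary 1.** *Deciding whether $\mathcal J^*_\alpha<J^*_\alpha$ is NP-hard. Moreover, if $\mathrm P\ne\mathrm{NP}$ and $\kappa\in[1,2)$, then:*

*(i) for $\rho\ge1$, the pair $(\kappa,\rho\mathcal J^*_\alpha)$ is attainable if and only if $\rho\ge\rho_\kappa$;*

*(ii) for $f\in[0,1]$, the pair $(\kappa,J^*_\alpha-f\Delta_\alpha)$ is attainable if and only if $f\le\kappa-1$.*

The proof is in Appendix C. At the nominal risk level, the best cost ratio is thus $(1-\alpha)/(1-2\alpha)$, and no positive fraction of the gain can be guaranteed. Guaranteeing the whole gain requires doubling the risk.

The hard instances have a strictly feasible decision, so the two-point reduction of Shen et al. (2023) applies to them. The limits therefore hold for their reduced problem too. Allowing more support points does not help, since Definition 1 places no separate bound on their number.

**Remark 2.** The hard instances are open-loop control problems for a scalar integrator with jointly Gaussian input gains. Each simplex is the input set of one stage, and $h$ is the terminal state.

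For box constraints we use the Exponential Time Hypothesis (ETH), which states that 3-SAT cannot be solved in subexponential time.

**Theorem 3.** *Assume ETH, and restrict $\mathcal X$ to be a box. Then no polynomial-time algorithm decides whether $\mathcal J^*_\alpha<J^*_\alpha$, and statements (i) and (ii) of Corollary 1 remain true for $\kappa\in[1,2)$.*

The proof is in Appendix D.

## 5. Oracle complexity below the factor two

We now ask how much work a risk factor below two requires. Let $\mathcal X$ be a convex body that contains a known ball and lies in another known ball. It is otherwise accessible only through a *separation oracle*, which either confirms that a query point is in $\mathcal X$ or returns a valid linear inequality that the point violates. All other data are explicit, and only oracle calls are counted. Let $\Lambda\ge2$ bound the magnitudes of the explicit data and the reciprocals of $\sigma_0$, $\bar J$ and the inner radius.

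Define
$$K(\gamma):=\sup_{z>0}\frac{\Phi(\gamma z)}{\Phi(z)},\qquad\gamma\ge1.$$
For $\gamma>1$ the supremum is attained, so $K$ is strictly increasing. It is continuous because $z\phi(z)$ is bounded. Also $K(1)=1$ and $K<2$, and taking $z=\gamma^{-1/2}$ shows that $K(\gamma)\to2$. For $\kappa\in(1,2)$ we may therefore set
$$\gamma_\kappa:=K^{-1}(\kappa),\qquad b_\kappa:=(1-\gamma_\kappa^{-2})^{-1/2}>1.$$

**Theorem 4.** *Fix $\kappa\in(1,2)$.*

*(a) A $(\kappa,\mathcal J^*_\alpha,\varepsilon)$-solution with at most two support points can be found with $b_\kappa^{\,s}\cdot\mathrm{poly}(n,s,1/\varepsilon,\log\Lambda)$ oracle calls.*

*(b) For each $b\in(1,b_\kappa)$ there are constants $\varepsilon>0$ and $\Lambda$ with the following property. Let $s\ge3$ and $n=s+2$. Any randomized algorithm that finds a $(\kappa,\mathcal J^*_\alpha,\varepsilon)$-solution with probability at least $2/3$, for every instance with these parameters and every valid oracle, makes at least $b^{s-2}-1$ calls in the worst case.*

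The proof is in Appendix E. The base $b_\kappa$ is thus exact as $\varepsilon\to0$, and it does not depend on $\alpha$. In contrast, the cone programs of Algorithm 1 solve $Q_\alpha$ to the same tolerance with polynomially many calls.

## 6. Numerical Illustration

Tables 1 and 2 evaluate the formulas above; no simulation is involved. The level $\alpha=0.15$ is the one used in the quadrotor study of Shen et al. (2023). At this level, the best worst-case guarantee available in polynomial time is about 21% above the optimal cost, unless P = NP.

*Table 1. Best cost ratio at the nominal risk level.*

| $\alpha$ | 0.01 | 0.05 | 0.15 | 0.25 | 0.40 |
|---|---|---|---|---|---|
| $\rho_1$ | 1.010 | 1.056 | 1.214 | 1.5 | 3 |

*Table 2. Risk factor and base of the oracle complexity.*

| $\gamma$ | $\sqrt2$ | 2 | 5 |
|---|---|---|---|
| $\kappa=K(\gamma)$ | 1.11 | 1.22 | 1.51 |
| $b_\kappa$ | 1.414 | 1.155 | 1.021 |

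## 7. Conclusions and Future Work

The two-point reduction makes CCPMO finite-dimensional, but it does not preserve the tractability of the deterministic problem unless P = NP. For one Gaussian linear constraint with $\alpha<1/2$, we have found the exact polynomial-time trade-offs between cost and risk, and the exact exponential oracle cost of a risk factor between one and two. These are worst-case statements, and they rely on noise that multiplies the decision and has growing dimension. It remains to obtain Theorem 3 from $\mathrm P\neq\mathrm{NP}$ alone, and to find the thresholds for joint constraints.

## Appendix A. Preparation for the Proofs of Theorems 2–4

A *core* $(Y,\ell,G)$ consists of a compact convex set $Y\ni0$, a linear function $\ell$ that is nonnegative on $Y$, and a matrix $G$. Its *radius* is
$$R:=\max_{y\in Y}\frac{\|Gy\|}{1+\ell(y)}.$$
Given positive constants $A,B,C,Z,\tau,M$, we associate with the core the instance
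$$
\begin{aligned}
x&=(v,w,t,y)\in\mathcal X:=[0,Z]\times[\tau^2,1]\times[0,1]\times Y,\\
J(x)&=A(1-w)+Bv+C(1-t),\\
m(x)&=-v+M(t+\ell(y)),\qquad q(x)=(w,\ MGy).
\end{aligned}\tag{A.1}
$$

**Lemma 2.** *Let $\zeta,\eta>0$ and $\beta:=\Phi(\zeta)$. There are rational constants, depending only on $\alpha,\zeta,\eta$, such that for every core the instance (A.1) satisfies Assumption 1 with $\bar J=3$ and $\sigma_0=\tau^2$, and:*

*(i) $1-\alpha/\beta-\eta\le J^*_\alpha\le1-\alpha/\beta$;*

*(ii) if $R\le1/\zeta$, then $\mathcal J^*_\alpha=J^*_\alpha$, and $J(\mu)\ge1-V(\mu)/\beta-\eta$ for every $\mu$;*

*(iii) if $R>0$, then $\mathcal J^*_\alpha\le1-\alpha/\Phi(1/R)+\eta$.*

**Proof.**

**Step 1: Choice of constants.** Since $\beta>1/2$, we can choose a rational $B$ such that $\lambda:=B/\phi(z_\alpha)$ satisfies
$$1/\beta<\lambda<\min\{2,\ 1/\beta+\eta/2\}.$$
The function $F(z):=Bz+\lambda\Phi(-z)$ is strictly convex on $[0,\infty)$, and $F'(z_\alpha)=0$. Its minimum $F^*=Bz_\alpha+\lambda\alpha$ is therefore less than $F(0)=\lambda/2<1$. Put $t_0:=\lambda/2-F^*\in(0,1)$.

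Choose a rational $A$ with $F^*\le A<\min\{1,F^*+\eta/2\}$, and set $C:=1-A$. Then
$$c^*:=C+F^*\in(1-\eta/2,\ 1].$$
Let $Z:=\lceil z_\alpha\rceil$. Since $\lambda\beta>1$, a large integer $M$ satisfies
$$BM\ge1,\qquad\lambda\Phi(\zeta_M)\ge1,\qquad\text{where }\ \zeta_M:=\frac{M-Z/t_0}{1+M/\zeta}>0.$$
Finally, choose a rational $\tau\in(0,1/2)$ with $\Phi(-1/\tau)<\alpha$ and $2\Phi(-1/\tau)+B\tau\le\eta$. On $\mathcal X$ we have $\sigma\ge\tau^2$ and $0\le J\le1+2\phi(z_\alpha)(z_\alpha+1)\le3$.

**Step 2: Decisions with $m(x)\le0$.** We claim that these satisfy
$$J(x)+\lambda V(x)\ge c^*,\tag{A.2}$$
whatever the core. Let $z:=-m(x)/w\ge0$. Since $\sigma(x)\ge w$, we have $V(x)\ge\Phi(-z)$. Also $v\ge wz+Mt$ and $BM\ge C$. Hence
$$
\begin{aligned}
J(x)+\lambda V(x)&\ge C+A(1-w)+Bwz+\lambda\Phi(-z)\\
&\ge C+(1-w)A+wF(z)\ \ge\ c^*.
\end{aligned}
$$

Every decision feasible for $Q_\alpha$ has $m(x)<0$, so it costs at least $c^*-\lambda\alpha$. The decision $(z_\alpha,1,0,0)$ has risk $\alpha$ and exactly this cost. Thus $J^*_\alpha=c^*-\lambda\alpha$, which gives (i).

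**Step 3: Decisions with $m(x)>0$, when $R\le1/\zeta$.** We show that (A.2) holds for these as well. If $t\le t_0$, then $V(x)>1/2$ gives
$$J(x)+\lambda V(x)\ge C-t_0+\lambda/2=c^*.$$
If $t>t_0$, write $\ell=\ell(y)$. Then
$$m(x)\ge(1+\ell)(Mt-Z)\ge(1+\ell)\,t\,(M-Z/t_0),\qquad\sigma(x)\le(1+\ell)(1+M/\zeta).$$
Consequently
$$J(x)+\lambda V(x)\ge C(1-t)+\lambda\Phi(t\zeta_M).$$
The right side is concave in $t\in[0,1]$. Its endpoint values $C+\lambda/2$ and $\lambda\Phi(\zeta_M)$ are both at least $c^*$, so (A.2) holds on all of $\mathcal X$.

Integrating gives $J(\mu)\ge c^*-\lambda V(\mu)$ for every $\mu$. Together with Step 2, this proves both assertions of (ii).

**Step 4: A cheap mixture.** The decision $x^{(1)}=(\tau,\tau^2,0,0)$ has risk $\Phi(-1/\tau)<\alpha$ and cost at most $1+B\tau$. Let $y^*$ attain $R$. The decision $x^{(2)}=(0,1,1,y^*)$ has cost 0 and risk at most $\Phi(1/R)$. Give $x^{(2)}$ the weight
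$$p:=\frac{\alpha-\Phi(-1/\tau)}{\Phi(1/R)}\in(0,1),$$
and give $x^{(1)}$ the weight $1-p$. The mixture has risk at most $\alpha$. Its cost is at most
$$1-p+B\tau\le1-\alpha/\Phi(1/R)+\eta.$$
This proves (iii). ∎

## Appendix B. Proof of Theorem 2

Choose an integer $\zeta\ge2$ so large that $1/\Phi(\zeta)\le1+\eta/2$ and $1/\Phi(1/\zeta)\ge2-\eta$. Apply Lemma 2 with $\zeta$ and $\eta/2$. It gives the stated bounds on $J^*_\alpha$, and
$$R\le1/\zeta\ \Rightarrow\ \text{case (a)},\qquad R\ge\zeta\ \Rightarrow\ \text{case (b)}.\tag{B.1}$$
It remains to show that these two ranges of $R$ are NP-hard to distinguish.

A *Label Cover* instance is a bipartite graph with edge set $E$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(i,j)$. A labeling satisfies $e$ if $\pi_e$ sends the label of $j$ to the label of $i$. For every $\omega>0$ there is a fixed alphabet for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most $\omega|E|$ edges (Arora et al., 1998; Raz, 1998). Take $\omega=1/(4\zeta^4)$.

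We use the collision form of Dinur and Steurer (2014, Claim 2.3). Let $\ell=0$ and
$$Y:=\prod_j\Big\{y_j\in\mathbb R_+^\Sigma:\sum_b y_{j,b}\le1\Big\},\qquad P_i(a):=\frac1{\deg i}\sum_{e=(i,j)}\ \sum_{b:\,\pi_e(b)=a}y_{j,b}.$$
Let $G_0y$ have the coordinate $P_i(a)$ for each edge $(i,j)$ and each $a\in\Sigma$. Then
$$\|G_0y\|^2=\sum_i\deg(i)\sum_aP_i(a)^2.$$

If a labeling satisfies all edges, its indicator vector gives $\|G_0y\|^2=|E|$.

Conversely, $\sum_aP_i(a)\le1$ implies
$$\|G_0y\|^2\le\sum_i\deg(i)\max_aP_i(a).$$
Label each $i$ by a maximizing $a$, and label each $j$ at random from a distribution that dominates $y_j$ coordinatewise. The expected number of satisfied edges is at least the right side. In the negative case we conclude that $\|G_0y\|^2\le\omega|E|$ on $Y$.

Set $G:=gG_0$ with $g:=2\zeta/\lceil\sqrt{|E|}\,\rceil$, so that $\zeta\le g\sqrt{|E|}\le2\zeta$. Then $R\ge\zeta$ in the positive case, and $R\le2\zeta\sqrt\omega=1/\zeta$ in the negative case. The instance (A.1) is computable in polynomial time, and $\mathcal X$ is a product of simplices of dimension at most $|\Sigma|$. ∎

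## Appendix C. Proof of Corollary 1

For $\eta<\alpha/2$, the gain is zero in case (a) of Theorem 2 and positive in case (b). This proves the first assertion. The "if" parts of (i) and (ii) follow from Theorem 1.

For the converses, note that in case (a) every $(\kappa,T,\varepsilon)$-solution costs at least
$$1-\kappa\alpha-\varepsilon-\eta.\tag{C.1}$$
In case (b), solutions for the targets in (i) and (ii) cost at most
$$\rho(1-2\alpha+\eta)+3\varepsilon\qquad\text{and}\qquad1-(1+f)\alpha+\eta+3\varepsilon,$$
respectively. If $\rho<\rho_\kappa$, or if $f>\kappa-1$, the corresponding bound is below (C.1) for sufficiently small constants $\eta$ and $\varepsilon$. The cost of the output then distinguishes the two cases. ∎

## Appendix D. Proof of Theorem 3

For an $N\times N$ matrix $H$, let $\|H\|_{2\to4}:=\max_{\|u\|=1}\|Hu\|_4$. Under ETH, no polynomial-time algorithm approximates this norm within the factor $\exp((\log N)^{1/4})$ (Barak et al., 2012, Theorems 2.5 and 9.4).

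Suppose that Theorem 3 fails. By Appendix C and (B.1), there are then a constant $\zeta$ and a polynomial-time test for cores in which $Y$ is a unit cube. The test answers "small" if $R\le1/\zeta$ and "large" if $R\ge\zeta$.

Given a rational $H\ne0$, let $Y=[0,1]^{2N}$ and $G=[H^\top,\,-H^\top]$. For $k=1,\dots,N$, let $R_k$ be the radius for $\ell_k(y):=\frac1k\sum_iy_i$. Let $T_k$ be the maximum, over unit vectors $u$, of the sum of the $k$ largest entries of $|Hu|$. We claim that
$$T_k/2\le R_k\le T_k.\tag{D.1}$$
For the first inequality, let $y$ select the $k$ relevant rows of $H$ with their signs, so that $\ell_k(y)=1$. For the second, fix a unit vector $u$ and $y\in Y$. Dropping negative terms gives
$$u^\top Gy\le\sum_i|(Hu)_i|\,y'_i$$
for some $y'\in[0,1]^N$ with $\sum_iy_i'\le k\ell_k(y)$. The $k$ largest entries contribute at most $T_k$. Every other entry is at most $T_k/k$, so the rest contribute at most $T_k\ell_k(y)$. This proves (D.1).

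Put $W:=\max_kk^{-3/4}R_k$. Hölder's inequality and (D.1) give $W\le\|H\|_{2\to4}$. For a unit vector $u$, the $k$-th largest entry of $|Hu|$ is at most $T_k/k\le2Wk^{-1/4}$. Summing fourth powers yields
$$W\le\|H\|_{2\to4}\le2W(1+\ln N)^{1/4}.$$

Each $R_k$ lies between $\frac12\max|H_{ij}|$ and $\sum|H_{ij}|$. Run the test on $(Y,\ell_k,2^jG)$ for increasing integers $j$, starting where the answer must be "small". After polynomially many steps, the first answer "large" occurs at some $j$, and then $1/\zeta<2^jR_k<2\zeta$. This determines every $R_k$ within a constant factor. It therefore determines $\|H\|_{2\to4}$ within $O((\log N)^{1/4})$, a contradiction. ∎

## Appendix E. Proof of Theorem 4

Let $\theta$ be uniform on the unit sphere of $\mathbb R^k$, $k\ge2$. For a unit vector $u$ and $c\in(0,1)$, we have the standard cap estimates
$$\frac1{2k}(1-c^2)^{(k-1)/2}\le\Pr\{u^\top\theta\ge c\}\le\frac12(1-c^2)^{(k-1)/2}.\tag{E.1}$$
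For the lower bound, a cap has at least the area of its base, while the sphere has area at most $2k$ times the volume of the unit $(k-1)$-ball. For the upper bound, the density of $u^\top\theta$ is proportional to $(1-t^2)^{(k-3)/2}$. Substitute $1-t^2=(1-c^2)(1-r^2)$, and note that $t\ge r$ gives $dt\le(1-c^2)\,dr$.

**Part (a).** Let $\gamma=\gamma_\kappa$. We first obtain a small $\gamma$-cover by the usual random covering argument (cf. Rogers, 1963). For bounded $s$ any finite cover will do, so assume that $s$ is large and put $c:=1/\gamma+1/s<1$.

Take a $(1/s)$-net of the sphere with at most $(3s)^s$ points. Draw
$$\big\lfloor2s^2\ln(3s)\,(1-c^2)^{-(s-1)/2}\big\rfloor+1$$
independent uniform directions. By (E.1) and a union bound, with positive probability every net point has inner product at least $c$ with one of them. These directions then form a $\gamma$-cover $U$ with $|U|=O(s^2\log s\cdot b_\kappa^{\,s})$.

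Run Algorithm 1 with this $U$ and $\delta=1/\lceil2\gamma/\varepsilon\rceil$. By Lemma 1 and the definition of $K$, every $x\in\mathcal X$ has some $x'\in\mathcal C$ with
$$J(x')\le J(x)+2\delta\bar J,\qquad\hat V(x')\le\kappa V(x)+2\gamma\delta.$$
Applying this replacement to an optimal measure shows that the output is a $(\kappa,\mathcal J^*_\alpha,\varepsilon)$-solution. There are $O(\delta^{-3}|U|)$ convex programs. The ellipsoid method solves each with $\mathrm{poly}(n,\log s,\log\Lambda,\log(1/\delta))$ oracle calls.

**Part (b).** Define $\gamma$ by $b=(1-\gamma^{-2})^{-1/2}$. Then $\gamma>\gamma_\kappa$, so some $z>0$ satisfies $\Phi(\gamma z)>\kappa\Phi(z)$. Choose $\varepsilon>0$ with
$$7\varepsilon<\alpha\Big(\frac1{\Phi(z)}-\frac\kappa{\Phi(\gamma z)}\Big).\tag{E.2}$$
Apply Lemma 2 with $\zeta=\gamma z$ and $\eta=\varepsilon$.

In $\mathbb R^{s-1}$, take $\ell=0$ and $G=I/\zeta$. Let $Y_0$ be the unit ball, and let $Y_\theta:=\operatorname{conv}(Y_0\cup\{\gamma\theta\})$ for a unit vector $\theta$. These cores have radii $1/\zeta$ and $1/z$, respectively. Call the resulting feasible sets $\mathcal X_0\subset\mathcal X_\theta$. All these instances have $n=s+2$ and noise dimension $s$. They share the same explicit data, with $\Lambda$ independent of $s$.

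By Lemma 2(iii), a $(\kappa,\mathcal J^*_\alpha,\varepsilon)$-solution for $\mathcal X_\theta$ costs at most $1-\alpha/\Phi(z)+4\varepsilon$. By Lemma 2(ii), a measure on $\mathcal X_0$ with risk at most $\kappa\alpha+\varepsilon$ costs at least $1-\kappa\alpha/\Phi(\gamma z)-3\varepsilon$. By (E.2), every solution for $\mathcal X_\theta$ therefore has a support point with $\|y\|>1$.

The oracle for $\mathcal X_0$ returns a violated bound on $(v,w,t)$ if there is one. Otherwise, if $\|y\|>1$, it returns the inequality $u^\top y'\le1$ in the variable $y'$, where $u=y/\|y\|$. In all remaining cases it confirms membership. The oracle for $\mathcal X_\theta$ gives the same answer whenever that answer is valid. The two can differ only on a query with $\|y\|>1$ and $u^\top\theta>1/\gamma$.

Consider an algorithm that makes at most $Q$ calls. Fix its random seed and run it on $\mathcal X_0$. Record the direction $u=y/\|y\|$ of each query with $\|y\|>1$. Also record the direction of one output support point with $\|y\|>1$, if there is one.

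Suppose that $u^\top\theta\le1/\gamma$ for all recorded directions. The run on $\mathcal X_\theta$ is then identical, and its output fails. Indeed, either no support point has $\|y\|>1$, or the recorded one violates the inequality $u^\top y'\le1$, which is valid for $Y_\theta$.

For uniform $\theta$, (E.1) with $k=s-1$ now bounds the success probability by $\frac12(Q+1)b^{-(s-2)}$. Averaging over the seed preserves this bound. Success with probability $2/3$ therefore forces $Q\ge b^{s-2}-1$. ∎
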